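# Worst-Case Optimality of Quadratic Convergence for Second-Order Cone Programming with Black-Box Linear Solves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-interior continuation methods for second-order cone programming reach local order two by solving one linear system per iteration. We show that this order is optimal, in the worst case over problems with sufficiently many cones, among methods that see the constraint matrix only through matrix–vector products and solutions of Newton-type systems. The methods may have unlimited memory and may solve $p$ systems in parallel per round. We use a uniformly well-conditioned, strictly complementary family with a starting point within $O(\delta)$ of the solution in each coordinate. Every deterministic method has worst-case error at least $(c_0\delta)^{2^k}$ after $k$ rounds, with $c_0$ absolute, if $pk^2$ is below a constant fraction of the number of cones. With solver tolerances $t_k$, the lower bound obeys $\varepsilon_{k+1}=2^{-10}\varepsilon_k(\varepsilon_k+t_k)$. Fang's inexact non-interior continuation algorithm attains these rates with $p=1$, up to the constants, when $\delta$, the tolerances and the initial smoothing parameter are small. For randomized methods with exact solves, we prove the lower bound $(\delta/(2p)^{O(1)})^{2^k}$ using a number of cones polynomial in $p$ and $k$.

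**Keywords:** Second-order cone programming; non-interior continuation method; order of convergence; lower bound; inexact Newton method.

## 1. Introduction

A second-order cone program (SOCP) minimizes a linear function over those points of an affine space that lie in a product of second-order cones. Its theory and applications are surveyed in [2]. We write the primal and dual problems as

$$\min\{c^Tx: Ax=b,\ x\in \mathrm K\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\in \mathrm K\}, \tag{1}$$

where $A\in R^{m\times n}$, $\mathrm K=\mathrm K_{n_1}\times\cdots\times \mathrm K_{n_r}$ and $\mathrm K_l=\{(x_1;\bar x)\in R\times R^{l-1}:x_1\ge\|\bar x\|\}$. If both problems are strictly feasible, their solutions are described by

$$Ax=b,\qquad A^Ty+s=c,\qquad x\circ s=0,\quad x,s\in\mathrm K, \tag{2}$$

with the blockwise Jordan product $x\circ s=(x^Ts;\,x_1\bar s+s_1\bar x)$.

Non-interior continuation methods replace the last condition of (2) by a smooth equation and apply Newton's method [3,4]. A polynomial global bound for a path-following variant was recently proved in [5]. Fang [1] proposed a method that solves one linear system inexactly per iteration, and stated that it is locally Q-quadratically convergent. As with other inexact Newton methods, guaranteeing this rate requires forcing terms that decay with the residual [6]. We ask whether the order can be raised by a better smoothing function, by memory, or by solving several systems at once.

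The answer is not automatic. For symmetric eigenproblems, Rayleigh quotient iteration has order three with one system per step [7]. For a single cone, which is the setting analyzed in [1], three systems give an exact solution (Remark 2.1).

Known lower bounds do not settle the question. Those for root finding [8,9] and second-order optimization [10,11] hide a nonlinear function and count evaluations of it and its derivatives, while linear algebra is free. The closest is the deterministic $\Omega(\log\log(1/\varepsilon))$ bound of Arjevani, Shamir and Shiff [11]. In an SOCP, however, the nonlinearity is known, and one Jacobian reveals $A$. The bounds of [12,13] hide a matrix, but they count products rather than solves. Harish [14] lists a $\log\log(1/\varepsilon)$ lower bound for warm-started SOCP as an open question.

We prove such a bound, with the sharp leading constant, for methods that access $A$ through rounds of $p$ linear systems and $p$ products. Our problems have $r$ cones of dimension three and come with a starting point whose error is $O(\delta)$. For the first $L$ rounds we obtain the following results.

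(i) If $r\ge 96pL(L+1)$, every deterministic method has worst-case error at least $\varepsilon_k$ after $k$ rounds. Here $\varepsilon_0=\delta/12$, $\varepsilon_{k+1}=2^{-10}\varepsilon_k(\varepsilon_k+t_k)$, and $t_k$ is the solver tolerance.

(ii) For small $\delta$, small tolerances and suitable parameters, the algorithm of [1] satisfies the reverse recursion with another constant. With exact solves, it needs at most two rounds more than the best deterministic method covered by (i).

(iii) If $r\ge C_1p^8L^9$, every randomized method with exact solves has, on some problem, error at least $(\delta/(2p)^{C_1})^{2^k}$ with probability at least $0.9$. Here $C_1$ is an absolute constant.

The dimension must grow with $p$ and $L$, because $n$ products reveal $A$. Thus the bounds concern guarantees that are uniform in the dimension, not the asymptotic order on one fixed problem.

Several tools are borrowed. The resisting oracle comes from [10,12], and a chain with doubly exponential decay appears in [11]. Conditioning a random matrix on past queries is used in [13], and rounding to a vertex of a cube section is familiar from [15]. The main additional observation is that, under a rank-one change of $A$, the solution of a Newton system gains only one new direction, which is linear in the change. The solution of the SOCP also gains a quadratic term.

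We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $\odot$ for the entrywise product. The function $\operatorname{dist}$ is Euclidean, and a semicolon stacks vectors.

Section 2 defines the model, and Section 3 constructs the problems. Section 4 analyzes the algorithm of [1] on them. Sections 5 and 6 prove the lower bounds, and Section 7 concludes.

## 2. Preliminaries and the model of computation

**DEFINITION 2.1** A *system* is an equation

$$S\begin{pmatrix}\Delta x\\ \Delta y\end{pmatrix}+S'\begin{pmatrix}A\Delta x\\ A^T\Delta y\end{pmatrix}=g \tag{3}$$

for $\Delta=(\Delta x;\Delta y)$, where $S,S'$ are arbitrary square matrices of order $m+n$. For $t\in[0,1]$, a *$t$-solution* is a vector that satisfies (3) after $A\Delta x$ is replaced by $A\Delta x-\rho$, for some $\rho$ with

$$\|\rho\|\le t\|\Delta x\|,\qquad \|\rho\|_\infty\le t\|\Delta x\|_\infty .$$

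Any $t$-solution is a *valid reply*. The reply "failure" is valid if the system with $g=0$ has a nonzero $t$-solution. The *exact solver* returns the solution if (3) is nonsingular, and "failure" otherwise.

The form (3) includes smoothing Newton systems, primal-dual interior-point systems, and weighted or regularized normal equations. Errors are allowed in only one place, which makes the lower bound for inexact solves stronger.

**DEFINITION 2.2** A *method of width $p$* is given $\mathrm K$, $b$ and $c$, but not $A$. Round $k=0,1,\ldots$ has two phases.

- In phase $2k+1$, the method chooses a tolerance $t_k\in[0,1]$ and at most $p$ systems, and receives valid replies.
- In phase $2k+2$, it chooses at most $p$ pairs $(x,y)$ and receives $Ax$ and $A^Ty$.

After $k$ rounds it announces an estimate $\hat x_k$ of the primal solution. In a deterministic method, all choices are arbitrary functions of earlier replies. In a randomized method, they are Borel functions of earlier replies and a random seed.

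**REMARK 2.1** A problem with one cone can be solved analytically (cf. [2]). In our model one round of width three suffices, provided that $A$ has full row rank and a solution exists.

Indeed, let $e=(1;0)$, and solve $A\Delta x=g_1$, $\Delta x+A^T\Delta y=g_2$ for $(g_1,g_2)=(b,0),(0,e),(0,c)$. This gives the least-norm solution $x_b$ of $Ax=b$ and the projections $e',c'$ of $e,c$ onto $\ker A$. From any feasible $x$, subtract the component of $x-x_b$ orthogonal to $e'$ and $c'$. This preserves $Ax$, $e^Tx$ and $c^Tx$, and does not increase $\|x\|$. Hence the known set $x_b+\operatorname{span}\{e',c'\}$ contains a solution.

## 3. A family of SOCP problems and its properties

Let $\mathrm K=(\mathrm K_3)^r$. For $x=(x^1;\ldots;x^r)$, put

$$a(x)=(x^i_3)_{i\le r},\qquad w(x)=(x^i_1+x^i_2)_{i\le r},\qquad Ux=(a(x);w(x)).$$

Given $B=(P,Q)\in R^{r\times 2r}$ and $h\in R^r$, consider

$$\min\Big\{\sum_i w_i(x):\ x^i_1-x^i_2=1\ \ (i\le r),\quad a(x)-BUx=h,\quad x\in\mathrm K\Big\}. \tag{4}$$

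Under the first constraint, $x^i\in\mathrm K_3$ is equivalent to $w_i\ge a_i^2$. Denote the constraint matrix by $A(B)$, and split $y=(\eta;\xi)$ according to the two groups of constraints. The dual slack is

$$s^i=\big(\lambda_i-\eta_i;\ \lambda_i+\eta_i;\ (P^T\xi-\xi)_i\big),\qquad \lambda=\mathbf 1+Q^T\xi. \tag{5}$$

**DEFINITION 3.1** For $0<\delta\le1/16$, the family $\mathcal F(r,\delta)$ consists of the problems (4) in which $\|h\|_\infty\le\delta$ and all absolute row and column sums of $B$ are at most $1/4$. The *starting point* is $x_0^i=(\frac12;-\frac12;0)$, $y_0=0$.

For every $B$, the starting point solves the problem with $h=0$. It is therefore a warm start after a change of the right-hand side.

**THEOREM 3.1** Every problem in $\mathcal F(r,\delta)$ has the following properties.

(i) $A(B)$ has full row rank, and the primal and dual problems are strictly feasible.

(ii) The primal-dual solution is unique and strictly complementary, and $\|(x^*;y^*)-(x_0;y_0)\|_\infty\le6\delta$. Moreover, $a^*=a(x^*)$ and $u^*=Ux^*$ satisfy

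$$a^*=h+Bu^*,\qquad u^*=(a^*;a^*\odot a^*). \tag{6}$$

**Proof.** (i) The quantities $x_1^i-x_2^i$, $w_i$, $a_i$ are independent coordinates, and $I-P$ is invertible. This gives the rank. Taking $w=\mathbf 1$ gives $\|a\|_\infty\le\frac43(\delta+\frac14)<1$, and hence a strictly feasible primal point. Taking $\xi=0$ and $\eta=-\mathbf 1$ gives $s^i=(2;0;0)$.

(ii) The map $a\mapsto h+B(a;a\odot a)$ is a contraction of the cube $\|a\|_\infty\le2\delta$ into itself. Let $a$ be its fixed point. The linear equation

$$\xi=P^T\xi+2a\odot(\mathbf 1+Q^T\xi)$$

has a unique solution, and $\|\xi\|_\infty\le4\delta/(1-\frac5{16})\le6\delta$. In particular, $0<\lambda_i<2$. Put $\eta_i=-\lambda_ia_i^2$ and

$$x^i=\tfrac12(a_i^2+1;\ a_i^2-1;\ 2a_i).$$

By (5), $s^i=\lambda_i(1+a_i^2;\,1-a_i^2;\,-2a_i)$. Thus $x^i$ and $s^i$ are nonzero orthogonal boundary points of $\mathrm K_3$. This proves optimality and strict complementarity. The distance bound and (6) follow from the formulas.

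Complementarity forces the blocks of any other solution onto the same rays. The constraints $x_1^i-x_2^i=1$ then determine $x$, and (5) gives back the above equations for $\xi$ and $\eta$. ∎

For any matrix $E\in R^{r\times 2r}$,

$$A(B+E)x=A(B)x-(0;EUx),\qquad A(B+E)^Ty=A(B)^Ty-U^TE^T\xi. \tag{7}$$

Both lower bounds rest on the following consequence.

**LEMMA 3.1** Fix $B$, a vector $q\in R^{2r}$, and the data $S,S',g$ of a system. There are a subspace $Z$ with $\dim Z\le4$ and a linear map $T$ with this property: for every $v\in R^r$, the system with $A=A(B+vq^T)$ has a solution, or its matrix has a nonzero null vector, in $Z+\operatorname{span}\{Tv\}$.

**Proof.** Let $M_v$ be the matrix of the system. By (7),

$$M_v\Delta=M_0\Delta-(q^TU\Delta x)\,Jv-(v^T\Delta\xi)\,g',$$

where the matrix $J$ and the vector $g'$ do not depend on $v$.

If $\dim\ker M_0\ge3$, let $Z$ be a three-dimensional subspace of this kernel, and let $T=0$. Some nonzero $\Delta\in Z$ makes both scalar factors vanish, so $M_v\Delta=0$.

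Otherwise let $M_0^+$ be the pseudoinverse, and put

$$Z=\ker M_0+\operatorname{span}\{M_0^+g,M_0^+g'\},\qquad T=M_0^+J.$$

Since $M_v$ is square, a solution or a nonzero null vector $\Delta$ exists. It satisfies $M_0\Delta\in\operatorname{span}\{g,g',Jv\}$ and $\Delta-M_0^+M_0\Delta\in\ker M_0$, as required. ∎

Our hard problems are *chains*. Choose disjoint sets of cones, called layers $0,1,2,\ldots$. A vector *lives on* a layer if its entries belonging to all other cones vanish. Let $h$ equal $\delta$ on layer $0$ and vanish elsewhere. Let $B=\sum_{j\ge1}B_j$, where the nonzero entries of $B_j$ have row indices in layer $j$ and column indices in layer $j-1$. By (6), the parts of $a^*$ and $u^*$ living on the successive layers are

$$a^{(0)}=h,\qquad u^{(j)}=(a^{(j)};a^{(j)}\odot a^{(j)}),\qquad a^{(j+1)}=B_{j+1}u^{(j)}. \tag{8}$$

## 4. The inexact non-interior continuation algorithm

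The smoothing function of [1], applied blockwise, is

$$\Phi(\mu,x,s)=x+s-\frac1{1+\mu}\big[(x+\mu s)^2+(\mu x+s)^2+2\mu^2(1+\mu)^2e\big]^{1/2},$$

with powers taken in the Jordan algebra. Put $\zeta=(x;y)$, $z=(\mu;\zeta)$, and

$$H(z)=\big(Ax-b;\ \Phi(\mu,x,c-A^Ty)\big),\qquad G(z)=(\mu;H(z)).$$

**ALGORITHM 4.1** (Fang [1])

*Step 0.* Choose $\sigma,\gamma\in(0,1)$ and $z_0$ with $0<\gamma\mu_0<1/2$. Set $k=0$.

*Step 1.* Put $\beta_k=\gamma\min\{1,\|G(z_k)\|^2\}$.

*Step 2.* For a forcing term $\bar t_k\le1-2\gamma\mu_0$, find $\Delta z$ with $\mu_k+\Delta\mu=\mu_0\beta_k$ and
$$\|H(z_k)+H'(z_k)\Delta z\|\le\bar t_k\|G(z_k)\|.$$

*Step 3.* Backtrack from $\alpha=1$ until
$$\|G(z_k+\alpha\Delta z)\|^2\le[1-\sigma(1-2\gamma\mu_0-\bar t_k)\alpha]\,\|G(z_k)\|^2.$$
Set $z_{k+1}=z_k+\alpha\Delta z$, increase $k$, and return to Step 1.

We read $\bar\mu$ in [1] as $\mu_0$, and the residual in its equation (26) as that of the last $m+n$ equations, as the dimensions require.

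On $\mathcal F(r,\delta)$, started at $(x_0,y_0)$, this is a method of width one. The vectors $Ax_0$ and $A^Ty_0$ do not depend on $B$, Step 2 is a system (3), and Step 3 needs only $A\Delta x$ and $A^T\Delta y$. We now bound its error with constants independent of $r$.

**THEOREM 4.1** There are absolute constants $\delta_0\in(0,1/16]$ and $C_0\ge1$ with the following property. Let

$$0<\varepsilon<\delta\le\delta_0,\qquad t_k\le\delta_0,\qquad \sigma\le1/2,\qquad 0<\mu_0\le\delta_0\varepsilon/r.$$

Run Algorithm 4.1 on a problem in $\mathcal F(r,\delta)$ from $(\mu_0;x_0;y_0)$, using any valid replies of tolerances $t_k$. Put $z^*=(0;\zeta^*)$ and $E_k=\|\zeta_k-\zeta^*\|_\infty$.

(i) $G$ is smooth near $z^*$, and $G'(z^*)$ is nonsingular. Thus all assumptions of [1] hold.

(ii) $E_0\le6\delta$. If $E_0,\ldots,E_k>\varepsilon$, then the reply in iteration $k$ satisfies Step 2 with $\bar t_k=C_0t_k$, the unit step is accepted, and

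$$E_{k+1}\le C_0E_k(E_k+t_k)\le E_k/2. \tag{9}$$

**Proof.** Let $|\cdot|$ denote either of our two norms, or its induced operator norm. All implicit constants are absolute and independent of $\delta_0$. The row and column bounds give $|B|,|B^T|\le1/4$, so $|A|,|A^T|=O(1)$.

(i) At $(0;\zeta_0)$ we have $s^i=(1;1;0)$, and the radicand in $\Phi$ is $(x_0^i+s^i)^2\in\operatorname{int}\mathrm K_3$. Hence every block of $\Phi$ is the same smooth function on a fixed neighborhood.

Jordan multiplication by $x_0^i+s^i$ is a fixed invertible map. It turns the derivative of the $i$th block of $\Phi$ with respect to $\zeta$ into $s^i\circ\Delta x^i+x_0^i\circ\Delta s^i$. After this multiplication, by (5), $H'_\zeta(0;\zeta_0)\Delta\zeta$ consists of

$$(\Delta x^i_1-\Delta x^i_2)_i,\quad (I-P)\Delta a-Q\Delta w,\quad \Delta w-\Delta\eta,\quad \Delta w+\Delta\eta,\quad \Delta a-\tfrac12(I-P^T)\Delta\xi .$$

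From these vectors we recover $\Delta w$ and $\Delta\eta$, then $\Delta a$, and then $\Delta\xi$ and $\Delta x$, all by maps of norm $O(1)$. Also,

$$|H'_\zeta(z)-H'_\zeta(0;\zeta_0)|=O(|\mu|+\|\zeta-\zeta_0\|_\infty).$$

Therefore $|H'_\zeta(z)^{-1}|=O(1)$ on a maximum-norm ball of absolute radius about $(0;\zeta_0)$. For small $\delta_0$, this ball contains all points within $6\delta$ of $z^*$. This proves (i).

(ii) The bound on $E_0$ is in Theorem 3.1. Assume inductively that $0<\mu_k\le\mu_0$ and $\varepsilon<E_k\le6\delta$, and put $d=\zeta_k-\zeta^*$. For small $\delta_0$, the bound on the inverse rules out the reply "failure".

We have $|H'_\mu|=O(\sqrt r)$ and $r\mu_0\le\delta_0E_k$. Taylor's formula in each block, with derivatives taken at $z_k$, gives

$$H(z_k)=H'_\zeta d+\mu_kH'_\mu+R_k,\qquad |R_k|=O(E_k)|d|. \tag{10}$$

The last two terms have norm $O(\delta_0)|d|$. Thus $\|G(z_k)\|$ and $\|d\|$ agree up to absolute factors. In particular, $\mu^+=\mu_0\beta_k$ satisfies

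$$\sqrt r\,\mu^+\le\sqrt r\,\mu_0\|G(z_k)\|=O(r\mu_0E_k)=O(E_k^2).$$

The reply satisfies $H(z_k)+H'_\zeta\Delta\zeta+(\mu^+-\mu_k)H'_\mu=(\rho;0)$, with $|\rho|\le t_k|\Delta\zeta|$. Substituting (10) yields

$$H'_\zeta(d+\Delta\zeta)=(\rho;0)-R_k-\mu^+H'_\mu .$$

Since $|\Delta\zeta|\le|d|+|d+\Delta\zeta|$ and $t_k\le\delta_0$, we obtain $|d+\Delta\zeta|=O(E_k+t_k)|d|$ in both norms. The Euclidean version gives

$$\|\rho\|=O(t_k)\|G(z_k)\|,\qquad \|G(z_k+\Delta z)\|=O(\delta_0)\|G(z_k)\|.$$

The bracket in Step 3 is at least $1/2$, so the unit step is accepted for small $\delta_0$. The maximum-norm version gives (9) and completes the induction. ∎

## 5. A lower bound for deterministic methods

**LEMMA 5.1** A subspace of $R^N$ of codimension at most $d$ contains a vector in $[-1,1]^N$ with at least $N-d$ entries equal to $\pm1$.

**Proof.** Take a vertex of the intersection of the subspace with the cube. At least $N-d$ of the cube constraints are active there. ∎

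**THEOREM 5.1** Let $p,L\ge1$, $0<\delta\le1/16$ and $r\ge96pL(L+1)$. For every deterministic method of width $p$, there are a problem in $\mathcal F(r,\delta)$ and valid replies such that $\|\hat x_k-x^*\|_\infty\ge\varepsilon_k$ for $0\le k\le L$, where

$$\varepsilon_0=\delta/12,\qquad \varepsilon_{k+1}=2^{-10}\varepsilon_k(\varepsilon_k+t_k). \tag{11}$$

In particular, whatever the tolerances, $\varepsilon_k\ge(2^{-14}\delta)^{2^k}$.

**Proof.** Put $d=6pL$ and $N=8d$. We construct a chain with layers $0,\ldots,2L+1$, each containing $N$ cones, and add a final phase $2L+1$ with no requests.

In phase $j$ we choose $v_j\in[-1,1]^r$ and $q_j\in[-1,1]^{2r}$, both living on layer $j$. The vector $q_0$ equals one on layer $0$ and vanishes elsewhere. Set

$$B_j=\frac{v_jq_{j-1}^T}{8N},\qquad \theta_j=\frac{q_{j-1}^Tu^{(j-1)}}{8N}.$$

The resulting problem belongs to $\mathcal F(r,\delta)$. By (8), $a^{(j)}=\theta_jv_j$ and $\theta_1\ge\delta/8$.

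*Construction of phase $j$.* Each phase records at most $p$ pairs $(x,y)$. If $j$ is even, record the requested pairs at once. If $j$ is odd, apply Lemma 3.1 to each requested system, with base matrix $\sum_{l<j}B_l$ and $q=q_{j-1}/(8N)$. Let $Z_i$ and $T_i$ be the $x$-components of the resulting subspaces and maps.

First choose $\bar q\in[-1,1]^r$, living on layer $j$, subject to these conditions:

- $\bar q\perp w(x)$ for all pairs recorded so far;
- if $j$ is odd, $\bar q\perp w(Z_i)$ for all $i$.

There are at most $2pL+4p\le d$ conditions. By Lemma 5.1, and a change of sign if necessary, we may assume that $\bar q=1$ on a set $I$ of $3d$ indices.

Next choose $v_j$, supported on $I$, subject to these conditions:

- $v_j\perp a(x)$ and $v_j\perp\xi$ for all pairs recorded so far;
- if $j=2k+1$, then $v_j\perp a(\hat x_k)$, and $\bar q^Tw(T_iv_j)=0$ for all $i$.

Since $\bar q$ is already fixed, these are at most $4pL+p+1\le d$ homogeneous linear conditions. Lemma 5.1 provides $v_j$ with $\|v_j\|^2\ge2d$.

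Put $q_j=(\tau_jv_j;\bar q)$, where $\tau_j=t_k$ for $j=2k+1<2L+1$, and $\tau_j=1$ otherwise.

Now reply according to the matrix $\sum_{l\le j}B_l$. For each system, record the vector supplied by Lemma 3.1. Return it if it is a solution, and return "failure" otherwise. By construction, every pair recorded in phase $j$ satisfies $\bar q^Tw(x)=0$.

*Validity of the replies.* Let $(x,y)$ be recorded in phase $j$, and put $E=\sum_{l>j}B_l$. For $l>j$ we have $v_l^T\xi=0$ and $q_l^TUx=0$. Hence

$$E^T\xi=0,\qquad EUx=\frac{\tau_j}{8N}\,v_{j+1}v_j^Ta(x).$$

If $j$ is even, then $v_j^Ta(x)=0$. By (7), the products are exact for the final matrix.

If $j=2k+1$, then $EUx$ has norm at most $t_k$ times that of $x$, in both norms. By (7), the recorded vector is a $t_k$-solution of the final system, or a nonzero $t_k$-solution of its homogeneous version. Thus every reply is valid.

*The error.* Since $\bar q=1$ on the support of $v_j$, equation (8) gives

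$$\theta_{j+1}=\frac{\|v_j\|^2}{8N}(\tau_j\theta_j+\theta_j^2)\ge\frac{\theta_j(\theta_j+\tau_j)}{32}.$$

Applying this twice gives $\theta_{2k+3}\ge2^{-10}\theta_{2k+1}(\theta_{2k+1}+t_k)$. By induction, $\frac23\theta_{2k+1}\ge\varepsilon_k$. For $j=2k+1$,

$$2d\,\theta_j\le\theta_j\|v_j\|^2=v_j^T\big(a^*-a(\hat x_k)\big)\le3d\,\|x^*-\hat x_k\|_\infty .$$

This proves the error bound. Finally, (11) implies $2^{-10}\varepsilon_k\ge(2^{-10}\varepsilon_0)^{2^k}$, which gives the last assertion. ∎

A round that uses only products may be assigned $t_k=1$. Each such round therefore lowers the bound by only a constant factor.

**COROLLARY 5.1** Let $0<\varepsilon<\delta\le\min\{\delta_0,(6C_0)^{-2},2^{-14}\}$, and put

$$L=\Big\lceil\log_2\frac{\log(1/\varepsilon)}{\log(1/\delta)}\Big\rceil .$$

With exact solves and the parameters of Theorem 4.1, Algorithm 4.1 reaches maximum-norm error $\varepsilon$ on $\mathcal F(r,\delta)$ within $L+1$ rounds. Every deterministic method of width $p\le r/(96L(L+1))$ needs at least $L-1$ rounds in the worst case.

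**Proof.** We have $\delta^{2^L}\le\varepsilon<\delta^{2^{L-1}}$. Until accuracy $\varepsilon$ is reached, (9) gives $E_k\le(6C_0\delta)^{2^k}\le\delta^{2^{k-1}}$. Theorem 5.1 gives error at least $\delta^{2^{k+1}}>\varepsilon$ for $k\le L-2$. ∎

## 6. A lower bound for randomized methods

The preceding construction depends on the method's choices, so it does not apply to randomized methods. We use a Gaussian chain instead. A Gaussian matrix conditioned on the solution of a linear system need not remain Gaussian. Its density acquires a determinant factor, as in the Kac–Rice formula.

**LEMMA 6.1** Let $B$ have density $f$ on an affine space $\mathcal A$. Let $M(B)$ be a square matrix, affine in $B$, whose determinant is not identically zero on $\mathcal A$. Given $\Delta=M(B)^{-1}g$, the conditional law of $B$ almost surely has a density on

$$\mathcal A_\Delta=\{B\in\mathcal A:M(B)\Delta=g\}$$

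proportional to $f(B)\,|\det(V_1^TM(B)V_2)|$, where the matrices $V_1,V_2$ depend only on $\Delta$.

**Proof.** Put $\Gamma(B)=M(B)^{-1}g$. Let $\Omega$ be the open set of full measure on which $M$ is nonsingular and $\Gamma'$ has maximal rank. If that rank is zero, the rational map $\Gamma$ is constant, and we take the empty determinant.

Otherwise, the coarea formula [16, 3.2.22] shows that the conditional density on a fiber of $\Gamma|_\Omega$ is proportional to $f/J_\Gamma$, where $J_\Gamma$ is the product of the nonzero singular values of $\Gamma'$.

On the fiber over $\Delta$ we have $\Gamma'(B)=-M(B)^{-1}\Lambda$. Here the linear map $\Lambda E=(M(B+E)-M(B))\Delta$, defined on the directions of $\mathcal A$, depends only on $\Delta$. In particular, the fiber is the whole nonsingular part of $\mathcal A_\Delta$.

Fix $\tilde B$ in the fiber. Let the columns of $V_1$ and $V_2$ be orthonormal bases of the ranges of $\Lambda$ and $\Gamma'(\tilde B)$. By the constant rank theorem, $\Gamma'$ has the same range at all nearby points of the fiber. At those points,

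$$M(B)V_2=V_1W(B),\qquad W(B)=V_1^TM(B)V_2 .$$

This identity is affine in $B$, so it holds throughout $\mathcal A_\Delta$. Consequently $\Gamma'(B)=-V_2W(B)^{-1}V_1^T\Lambda$ on the fiber, and $1/J_\Gamma$ is proportional to $|\det W(B)|$. ∎

**LEMMA 6.2** Let $d\ge5$ and $\nu\ge10^6d^7$. Let $Y_1,Y_2\subset R^\nu$ be subspaces of dimension at most $d$, and let $T_1,\ldots,T_d$ be linear maps of $R^\nu$. Suppose that $\omega$ has density proportional to $|\pi(\omega)|\exp(-\|\omega\|^2/2)$, where $\pi\ne0$ is a polynomial of degree at most $d$. Then, with probability at least $1-2^{-d}$,

$$\operatorname{dist}(\omega,Y_1)>1,\qquad \operatorname{dist}\big(\omega\odot\omega,\ Y_2+\operatorname{span}\{T_1\omega,\ldots,T_d\omega\}\big)>1. \tag{12}$$

**Proof.** First let $\pi=1$. The first inequality fails with probability at most $0.7^{\nu-d}\le2^{-6d}$. Call a vector *bad* if it violates the second, and let $\beta$ be the probability of this event.

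Put $l=3d$, and take independent standard Gaussian vectors $\varphi_1,\ldots,\varphi_l,\psi_1,\ldots,\psi_l$. Let $\chi(\varphi,\psi)$ indicate that $(\varphi+\psi)/\sqrt2$ is bad. Two applications of Jensen's inequality give

$$\mathbb E\prod_{i,j}\chi(\varphi_i,\psi_j)\ge\Big(\mathbb E\prod_i\chi(\varphi_i,\psi_1)\Big)^l\ge\beta^{l^2}.$$

Suppose that all $l^2$ vectors are bad. Let $Y'$ be spanned by the entrywise squares of the $\varphi_i,\psi_j$ and by their images under $T_1,\ldots,T_d$. Then each $\varphi_i\odot\psi_j$ is within distance one of $Y_2+Y'$.

Let $W$ be the $\nu\times l^2$ matrix with columns $\varphi_i\odot\psi_j$. We can write $W=W_1+W_2+W_3$, where the columns of $W_1$ lie in $Y_2$, those of $W_2$ lie in $Y'$, and $\|W_3\|_F\le l$. Since $\dim Y'\le2l(d+1)<l^2$, the matrix $W_2$ has a unit null vector $\kappa$. Hence

$$\operatorname{dist}(W\kappa,Y_2)\le l. \tag{13}$$

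We now show that (13) is unlikely to hold for any unit vector. Select $6dl^2$ disjoint batches of $n_0=144l^4$ rows, which is possible because $864dl^6\le\nu$. Let $\hat W$ be one batch. Let $\Pi$ be the orthogonal projector onto the image of $Y_2$ under restriction to those rows.

The rows of $\hat W$ are independent and centered. They have identity covariance, and the fourth moment of their norm is $l^2(l+2)^2\le9l^4$. Therefore

$$\mathbb E\|\hat W^T\hat W-n_0I\|_F^2\le9n_0l^4,\qquad \mathbb E\|\Pi\hat W\|_F^2\le dl^2 .$$

By Markov's inequality, with probability at least $1/2$ both $\|\hat W^T\hat W-n_0I\|\le n_0/2$ and $\|\Pi\hat W\|^2\le n_0/4$. In that case $\|(I-\Pi)\hat W\kappa\|^2\ge n_0/4>l^2$ for every unit $\kappa$, which excludes (13). The batches are independent, so $\beta^{l^2}\le2^{-6dl^2}$. Thus $\beta\le2^{-6d}$.

For general $\pi$, we use Gaussian hypercontractivity [17, Chapter 5]: a polynomial of degree at most $d$ satisfies $\|\pi\|_{L^4}\le3^{d/2}\|\pi\|_{L^2}$. Hölder's inequality then gives $\|\pi\|_{L^2}\le3^d\|\pi\|_{L^1}$. By the Cauchy–Schwarz inequality, (12) fails with probability at most

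$$3^d(2\cdot2^{-6d})^{1/2}\le2^{-d}.\qquad ∎$$

**THEOREM 6.1** There is an absolute constant $C_1$ with the following property. Let $p,L\ge1$, $0<\delta\le1/16$ and $r\ge C_1p^8L^9$. For every randomized method of width $p$ using the exact solver, there is a problem in $\mathcal F(r,\delta)$ on which, with probability at least $0.9$,

$$\|\hat x_k-x^*\|_\infty\ge\Big(\frac{\delta}{(2p)^{C_1}}\Big)^{2^k}\qquad\text{for all }0\le k\le L. \tag{14}$$

**Proof.** Use a chain in which layer $0$ has one cone. For $1\le j\le2L+1$, let layer $j$ have $N_j=d_j\nu_j$ cones, where

$$d_j=5pj,\qquad \nu_j=10^6d_j^7.$$

This requires $O(p^8L^9)$ cones. Let the permitted entries of the blocks be independent centered Gaussians, with standard deviation $N_j^{-3}$ in $B_j$.

The expected sum of the absolute values of all entries is at most $\sum_j2/N_j<10^{-5}$. Hence the problem lies in $\mathcal F(r,\delta)$ with probability greater than $0.99$. Define $a^{(j)}$ and $u^{(j)}$ by (8) for every $B$.

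Fix the seed of the method, and again add an empty phase $2L+1$. Record all pairs requested for products and all solutions returned. Let $X_j$ be spanned by the parts on layer $j$ of the vectors $Ux$ recorded in phases $1,\ldots,j$. Put

$$D_j=\operatorname{dist}(u^{(j)},X_j),\qquad \theta_j=N_j^{-3}D_{j-1}.$$

Then $D_0\ge\delta$. We claim that, for each $j$, the applicable statement below holds with probability at least $1-2^{-d_j}$:

$$\begin{aligned}&D_j\ge\theta_j&&\text{if $j$ is even},\\ &D_j\ge\theta_j^2/\sqrt{d_j}\quad\text{and}\quad\|\hat a-a^{(j)}\|\ge\theta_j&&\text{if }j=2k+1,\end{aligned} \tag{15}$$

where $\hat a$ is the part of $a(\hat x_k)$ on layer $j$.

*The conditional law.* Condition successively on the replies before phase $j$, and then on $B_1,\ldots,B_{j-1}$.

- Conditioning on a product or a block restricts the density to an affine subspace.
- A system that is singular throughout the current affine space gives no information.
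- Every other system is almost surely nonsingular, and Lemma 6.1 applies.

Thus $B$ has a density on an affine space $\mathcal A$, proportional to the original Gaussian density times the absolute value of a product of at most $pj/2$ determinants.

The requests of phase $j$, the latest estimate, and $D_{j-1}$ are now fixed. We may assume $D_{j-1}>0$, since otherwise (15) is trivial. Let $q$ be the unit vector along the component of $u^{(j-1)}$ orthogonal to $X_{j-1}$.

Split layer $j$ into $\nu_j$ groups of size $d_j$. Fewer than $d_j$ pairs were recorded before phase $j$. Hence each group supports a unit vector $f_i$ orthogonal to all their vectors $\xi$. Put $F=(f_1,\ldots,f_{\nu_j})$. By (7), the orthonormal matrices $f_iq^T$ are directions of $\mathcal A$. Write

$$B=\bar B+N_j^{-3}(F\omega)q^T,$$

with $\bar B$ orthogonal to these matrices, and condition on $\bar B$ as well.

As $\omega$ varies, each system matrix changes linearly by a matrix of rank at most two. Each determinant factor therefore has degree at most two on every line through the origin, and hence total degree at most two. So $\omega$ has a density of the form in Lemma 6.2, with $d=d_j$.

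*Proof of (15).* For a fixed vector $\alpha$ we have $a^{(j)}=\alpha+\theta_jF\omega$, and so

$$F^Ta^{(j)}=F^T\alpha+\theta_j\omega.$$

For even $j$, let $Y_1$ be spanned by $F^T\alpha$ and the vectors $F^Ta(x)$ recorded through phase $j$. For odd $j$, let it be spanned by $F^T\alpha$ and $F^T\hat a$. In either case $Y_1$ is fixed and has dimension at most $d_j$. Since $\|F^T\|=1$, the first inequality in (12) gives both assertions of (15) that are linear in $\theta_j$.

Now let $j$ be odd. Apply Lemma 3.1 to each requested system, with $\bar B$ and $q$, and let $Z_i,T_i$ denote the $x$-components as before. Let $\Sigma$ sum the entries of each group. Then $\|\Sigma\|=\sqrt{d_j}$ and

$$\Sigma(a^{(j)}\odot a^{(j)})=\Sigma(\alpha\odot\alpha)+2\theta_j\Sigma(\alpha\odot F\omega)+\theta_j^2\,\omega\odot\omega .$$

Let $Y_2$ be spanned by $\Sigma(\alpha\odot\alpha)$, the vectors $\Sigma w(x)$ recorded earlier, and the spaces $\Sigma w(Z_i)$. Its dimension is at most $1+p(j-1)+4p\le d_j$. In Lemma 6.2, use the at most $p+1$ maps

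$$\omega\mapsto\Sigma(\alpha\odot F\omega),\qquad \omega\mapsto\Sigma w(T_iF\omega).$$

The subspace in the second inequality of (12) then contains the first two terms of the preceding expansion. It also contains $\Sigma w(x)$ for every pair recorded through phase $j$. Therefore $\sqrt{d_j}\,D_j\ge\theta_j^2$, which proves the claim.

*Conclusion.* Since $\sum_j2^{-d_j}\le1/31$, with probability greater than $0.9$ the problem lies in $\mathcal F(r,\delta)$ and (15) holds for all $j$. On this event,

$$D_{2k+2}\ge N_{2k+2}^{-10}D_{2k}^2,\qquad \|\hat x_k-x^*\|_\infty\ge N_{2k+1}^{-4}D_{2k}.$$

The first inequality gives

$$D_{2k}\ge\Big(\delta\prod_{i=1}^kN_{2i}^{-10/2^i}\Big)^{2^k}.$$

Since $\log N_j=O(\log(2p)+\log j)$, the bound (14) follows for a sufficiently large absolute $C_1$.

This holds for every seed. By Fubini's theorem, some fixed problem in $\mathcal F(r,\delta)$ satisfies (14) with probability at least $0.9$ over the seed. ∎

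## 7. Conclusions

For methods that access $A$ through products and systems of the form (3), two is the best order of convergence per round that can be guaranteed uniformly in the number of cones. This holds for every fixed width, with unlimited memory and with randomization. For deterministic methods, the dependence on the tolerances is also determined up to absolute constants per round. The algorithm of [1] attains it on $\mathcal F(r,\delta)$ under the conditions of Theorem 4.1.

We have not determined the best order for a fixed number $r\ge2$ of large cones, or whether the dependence on $p$ in (14) is necessary.
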